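\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\op{\mathrm{op}}
\def\spn{\mathrm{sp}}
\def\tr{\mathrm{tr}}
\def\Mu{\widehat M_u}
\def\Mv{\widehat M_v}

\begin{document}

\title{\Large\bf Panel regression with many controls and factors of arbitrary strength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study inference on a regression coefficient in the panel model of Beyhum and Gautier, where all variables have the same factors and the same loadings. The strength of the $r$ factors is unrestricted, and the errors may have unknown cross-sectional and serial dependence. We assume instead that the factors do not affect the outcome and the regressor of interest much more than they affect, on average, the $K$ controls. When the panel dimensions $N$ and $T$ are comparable, centered asymptotically normal inference at the rate $\sqrt{NT}$ is possible, uniformly over the strengths, if and only if $r/K\to0$. Uniform $\sqrt{NT}$-consistency is possible if and only if $r/K$ is bounded. One two-step estimator attains both thresholds. A second one, computed by a semidefinite program of polynomial size, is asymptotically normal when $r^2/K\to0$. The common loadings are essential: if only the factors are common, such inference is impossible for every $K$, even with a single factor.
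\end{abstract}

\section{Introduction}

Our object of interest is the scalar $\beta$ in the system
\begin{align}
Y_{it}&=\beta D_{it}+\sum_{k=1}^K\gamma_kX_{kit}+\sum_{j=1}^r\lambda_{ij}f_{tj}\delta_{Yj}+U_{it},\label{mY}\\
D_{it}&=\sum_{k=1}^K\pi_kX_{kit}+\sum_{j=1}^r\lambda_{ij}f_{tj}\delta_{Dj}+V_{it},\\
X_{kit}&=\sum_{j=1}^r\lambda_{ij}f_{tj}\delta_{kj}+E_{kit},\qquad k=1,\dots,K.\label{mX}
\end{align}
The outcome $Y_{it}$, the regressor $D_{it}$ and the controls $X_{kit}$ are observed for $i\le N$ and $t\le T$. The loadings $\lambda_{ij}$, the factors $f_{tj}$ and all coefficients are unknown.

This is the model of Beyhum and Gautier (2020), written with one regressor singled out. Its distinctive feature is that the variables share their loadings as well as their factors. Pesaran (2006) and Greenaway-McGrevy et al.\ (2012) give each variable its own loadings, and Bai (2009) does not model the regressors. Beyhum and Gautier obtain asymptotic normality with a growing number of non-strong factors, and their results suggest that using the loadings is beneficial. Their factors must still dominate the noise, so that they can be estimated consistently. The recent weak-factor theory of Chen and Freeman (2026) has the same requirement.

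Less is available when the strengths are unrestricted. For comparable $N$ and $T$, Zhu (2019) and Armstrong et al.\ (2022) obtain the rate $\sqrt{NT}$, with a bias that can be as large as the standard error. Armstrong et al.\ therefore widen the confidence interval by an amount that grows with the number of factors. Zhu shows, with one regressor, that robustness to weak factors must cost some efficiency.

We show that the third dimension of the data, that of the variables, can replace every assumption on strength, and we find how many variables are needed. The condition we use is that the factors are \emph{pervasive across variables}: $\delta_{Yj}^2$ and $\delta_{Dj}^2$ are not much larger than the average of $\delta_{kj}^2$ over $k$. It is unaffected by rescaling any factor. For $N\asymp T$, the results are as follows.
\begin{enumerate}[(a)]
\item Centered normal inference at the rate $\sqrt{NT}$, valid for all strengths, is possible if and only if $r/K\to0$. The limit distribution is the one obtained with strong factors, although neither the factors nor their number need be consistently estimable. Necessity already holds with i.i.d.\ Gaussian errors.
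\item Uniform $\sqrt{NT}$-consistency is possible if and only if $r/K$ is bounded. On a range of $r$ extending beyond $K$, the minimax rate under dependent errors is $(1+r/K)/\sqrt{NT}$.
\item When $r^2/K\to0$, the inference in (a) can be based on a semidefinite program of polynomial size.
\item If each variable has its own loadings and the errors may be serially correlated, the inference in (a) is impossible for every $K$, even when $r=1$.
\end{enumerate}
Together, (a) and (d) show that the benefit of common loadings belongs to the model and not to a particular estimator.

The threshold has a simple explanation. A factor is described by about $N+T+K$ parameters, so it can be found in the controls once $\sum_k\delta_{kj}^2$ is large relative to $N+T+K$. For $K=O(N)$, a pervasive factor that escapes detection therefore has $\delta_{Yj}^2+\delta_{Dj}^2=O(N/K)$. It biases the estimator by $O(1/K)$ standard errors, and there are at most $r$ such factors.

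The idea that many covariates reveal a confounder appears in Hansen and Liao (2019) and Guo et al.\ (2022). There the confounder produces a large eigenvalue in the covariance matrix of the covariates, whereas the hardest factors here contribute an eigenvalue of order $1/N$. For interactive effects with many covariates, R\"ucker et al.\ (2025) recover the factors from cross-sectional averages, and Chen et al.\ (2026) assume strong factors. Our second step uses the product form of the bias, as in Belloni et al.\ (2014). The detection threshold above, and its deterioration for fast algorithms, are familiar from tensor principal components analysis with white noise (Richard and Montanari, 2014; Hopkins et al., 2015; Zhang and Xia, 2018). Our lower bounds use the second moment method for spiked covariance matrices, as in Cai et al.\ (2015); see also the contiguity results of Onatski et al.\ (2013).

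Section \ref{sec:est} defines the two-step estimator and Section \ref{sec:an} expands it for a generic first step. Section \ref{sec:proj} constructs two first steps and states the positive results. Section \ref{sec:low} contains the impossibility results. Proofs are in the Appendix.

\medskip\noindent
\textbf{Preliminaries.} We write $\langle A,B\rangle=\tr(A^\top B)$, $|A|_2$ for the Euclidean or Frobenius norm, $|A|_\op$ for the operator norm and $\preceq$ for the semidefinite order. Projectors are orthogonal. For a family $\mathbf A=(A_1,\dots,A_K)$ of $N\times T$ matrices, $\mathbf AM=(A_1M,\dots,A_KM)$, and $M\mathbf A$ is defined likewise. The tensor spectral norm is
\[
|\mathbf A|_\spn=\max_{|w|_2=1}\Big|\sum_kw_kA_k\Big|_\op=\max_{|u|_2=|v|_2=1}\Big(\sum_k(u^\top A_kv)^2\Big)^{1/2}.
\]
The sub-exponential norm is $\|\cdot\|_{\psi_1}$, and ``w.p.a.\ 1'' means with probability approaching one. The constants $c,C>0$ may change between occurrences.

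The data generating process (DGP) is indexed by $N$, as are $T$, $K\ge1$, $r\ge1$ and an integer $R$ chosen by the econometrician. Throughout,
\begin{equation}\label{regime}
N\wedge T\to\infty,\qquad K=O(N\vee T),\qquad r\le R=o(N\wedge T).
\end{equation}
A statement holds \emph{uniformly} over a class if it holds along every sequence of DGPs in the class.

\section{The estimator}\label{sec:est}

Normalize $\lambda_j=(\lambda_{ij})_{i\le N}$ and $f_j=(f_{tj})_{t\le T}$ to have unit length, so that the coefficients $\delta$ carry the strengths. Let $\Lambda=(\lambda_1,\dots,\lambda_r)$, $F=(f_1,\dots,f_r)$ and
\[
\Pi_k=\sum_j\delta_{kj}\lambda_jf_j^\top,\qquad \Gamma_Y=\sum_j\delta_{Yj}\lambda_jf_j^\top,\qquad \Gamma_D=\sum_j\delta_{Dj}\lambda_jf_j^\top .
\]
Then \eqref{mX} reads $\mathbf X=\mathbf\Pi+\mathbf E$.

The first step uses the controls only. It returns projectors $\Mu$ on $\R^N$ and $\Mv$ on $\R^T$. The second step is that of Beyhum and Gautier (2020): $\widehat\beta$ is the coefficient of $\Mu D\Mv$ in the least-squares regression of $\Mu Y\Mv$ on $\Mu D\Mv$ and $\Mu X_1\Mv,\dots,\Mu X_K\Mv$.

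Let $Q$ be the projector of $\R^{N\times T}$ onto the matrices of the form $\Mu A\Mv$ that are orthogonal to every $\Mu X_k\Mv$. By the Frisch--Waugh--Lovell theorem,
\[
\widehat\beta=\frac{\langle\widehat V,Y\rangle}{|\widehat V|_2^2},\qquad\text{where }\widehat V=Q(D).
\]
The matrix of residuals is $\widehat U=Q(Y-\widehat\beta D)$.

\section{Sufficient conditions for asymptotic normality}\label{sec:an}

Let $\mathcal G$ be the $\sigma$-field generated by $\mathbf X$, $\Lambda$, $F$ and the coefficients $\delta$.

\begin{assumption}\label{UV}
The errors $U$ and $V$ satisfy:
\begin{enumerate}[(i)]
\item $\E[\mathrm{vec}(V)\mathrm{vec}(V)^\top\mid\mathcal G]\preceq CI$ and $\E[\mathrm{vec}(U)\mathrm{vec}(U)^\top\mid\mathcal G,V]\preceq CI$;
\item $|U|_2^2/(NT)\xrightarrow{\P}\sigma_U^2$, $|V|_2^2/(NT)\xrightarrow{\P}\sigma_V^2>0$ and $\langle V,U\rangle/\sqrt{NT}\xrightarrow{d}\mathcal N(0,\omega^2)$.
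\end{enumerate}
\end{assumption}

Condition (i) is meant for strictly exogenous regressors. It allows heteroskedasticity and weak dependence in both dimensions. The quality of the first step is measured by the confounding that it leaves,
\[
g^2=|\Mu\Gamma_Y\Mv|_2^2+|\Mu\Gamma_D\Mv|_2^2 .
\]

\begin{assumption}\label{first}
The projectors $\Mu$ and $\Mv$ are $\mathcal G$-measurable, their kernels have dimension at most $3R$, and $g^2=o_P(NT)$.
\end{assumption}

The projectors are not required to be close to any population counterpart.

\begin{theorem}\label{expansion}
Under Assumptions \ref{UV} and \ref{first}, $|\widehat U-U|_2^2+|\widehat V-V|_2^2=o_P(NT)$ and
\[
\sqrt{NT}(\widehat\beta-\beta)=\frac{\langle V,U\rangle}{\sigma_V^2\sqrt{NT}}+O_P\Big(\frac{g^2}{\sqrt{NT}}\Big)+o_P(1).
\]
If $g^2=o_P(\sqrt{NT})$, then $\sqrt{NT}(\widehat\beta-\beta)\xrightarrow{d}\mathcal N(0,\omega^2/\sigma_V^4)$ and, for any nonrandom set $S$ of cells,
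\begin{equation}\label{cluster}
\sum_{(i,t)\in S}\widehat V_{it}\widehat U_{it}=\sum_{(i,t)\in S}V_{it}\big(U_{it}-(\widehat\beta-\beta)V_{it}\big)+o_P(\sqrt{NT}).
\end{equation}
\end{theorem}

In the last case, $\widehat\beta$ is asymptotically equivalent to the infeasible regression of $\beta V+U$ on $V$. If $\omega^2=\sigma_U^2\sigma_V^2$, as in Beyhum and Gautier (2020), a valid standard error is
\[
\widehat s=\frac{|\widehat U|_2}{\sqrt{NT}\,|\widehat V|_2}.
\]
Otherwise, \eqref{cluster} shows that inference with a fixed number of large clusters (Bester et al., 2011) behaves as it does in the infeasible regression.

\section{Estimation of the projectors from the controls}\label{sec:proj}

\subsection{Pervasiveness of the factors}

Define the strength $s_j$ of factor $j$ in the controls and its relative weight $\ell_j$ in the first two equations by
\[
s_j^2=\sum_{k=1}^K\delta_{kj}^2,\qquad \ell_j^2=\frac{\delta_{Yj}^2+\delta_{Dj}^2}{s_j^2},
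\]
with $0/0=0$.

\begin{assumption}\label{fac}
The factors satisfy:
\begin{enumerate}[(i)]
\item for a constant $\kappa$, the eigenvalues of $\Lambda^\top\Lambda$ and $F^\top F$ lie in $[1/\kappa,\kappa]$ w.p.a.\ 1;
\item $\sum_{j=1}^r\ell_j^2=O_P(r/K)$.
\end{enumerate}
\end{assumption}

Because the columns have unit length, (i) only rules out near collinearity. Neither condition changes when all the coefficients of a factor are multiplied by a nonzero number. The $s_j$ may thus lie below, at or above the noise level, and may all be of different orders. Condition (ii) is the substantive one. It excludes confounders that leave no trace in the controls, and it holds when $Y$ and $D$ are not special among the variables.

\begin{lemma}\label{exch}
Suppose that $r/K\to0$ and that, for each $j$ and each $z\in\{Y,D\}$, the vector $(\delta_{zj}^2,\delta_{1j}^2,\dots,\delta_{Kj}^2)$ is exchangeable. Then Assumption \ref{fac}(ii) holds.
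\end{lemma}

No moments are needed, and $\delta_{Yj}$ and $\delta_{Dj}$ may be equal. The next lemma identifies the norm in which the first step has to be accurate.

\begin{lemma}\label{transfer}
Suppose that the eigenvalue bounds in Assumption \ref{fac}(i) hold, that every $\ell_j$ is finite, and that $|\Mu\mathbf\Pi|_\spn\vee|\mathbf\Pi\Mv|_\spn\le\varepsilon$. Then, for every $J\subset\{1,\dots,r\}$ containing the indices with $s_j=0$,
\[
g\le\kappa\varepsilon\Big(\sum_{j\in J}\ell_j^2\Big)^{1/2}+\kappa\varepsilon^2\sum_{j\notin J}\frac{\ell_j}{s_j}.
\]
\end{lemma}

\subsection{Two first steps}

We describe $\Mv$. The projector $\Mu$ is obtained in the same way from the transposed controls. Both procedures use the convex relaxation of the set of projectors known as the Fantope (see Vu et al., 2013),
\[
\mathcal W=\{W=W^\top:\ 0\preceq W\preceq I_T,\ \tr(I_T-W)\le R\}.
\]
For $W\in\mathcal W$, let $[W]$ be the projector onto the span of its eigenvectors with eigenvalue at least $1/2$. A \emph{near minimizer} of a criterion is a point of $\mathcal W$, measurable with respect to $\mathbf X$, at which the criterion is at most twice its minimum over $\mathcal W$.

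\medskip\noindent
\textbf{Spectral norm (SN).} Let $\widehat W$ be a near minimizer of $|\mathbf XW|_\spn$, and set $\Mv=[\widehat W]$.

\medskip
A near minimizer can be found by restricting $w$ in the definition of $|\cdot|_\spn$ to a $1/2$-net of the sphere. This gives a semidefinite program with at most $5^K$ norm constraints, which has polynomial size if $K=O(\log(NT))$.

The second procedure has polynomial size for all $K$. It uses the self-adjoint operator on $\R^{N\times T}$
\[
\mathcal T_{\mathbf X}(A)=\sum_{k=1}^KX_kA^\top X_k .
\]
Its matrix is the partial transpose of $\sum_k\mathrm{vec}(X_k)\mathrm{vec}(X_k)^\top$, an operation from quantum information theory (Peres, 1996; Aubrun, 2012). Hopkins et al.\ (2015) use a related sum of Kronecker products to bound tensor norms under white noise.

The transposition is what deals with unknown dependence. Suppose that $\E[E_{kit}E_{ki't'}]=a_{ii'}b_{tt'}$ for matrices $a$ and $b$ with eigenvalues of order one. Principal components are based on $\sum_kX_k^\top X_k$, whose noise part has mean $K\tr(a)b$, of order $KN$. In contrast, $\E[\mathcal T_{\mathbf E}(A)]=KaAb$ is of order $K$. A single factor produces the same eigenvalue $s_1^2$ in both.

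\medskip\noindent
\textbf{Partial transposition (PT).} Let $M_0$ be the projector onto the orthogonal complement of the $R$ leading eigenvectors of $\sum_kX_k^\top X_k$. Let $\widehat W$ be a near minimizer of
\[
\max_{|A|_2\le1}\big|\mathcal T_{\mathbf XM_0}(A)\,W\big|_2 .
\]
Let $\Mv$ be the projector onto the intersection of the ranges of $M_0$ and $[\widehat W]$.

\medskip
This criterion is the operator norm of an $NT\times NT$ matrix that is linear in $W$, so its minimization is a semidefinite program.

\subsection{Convergence results}

The following bounds are deterministic. They involve neither the strengths nor $R$.

\begin{theorem}\label{proj}
Let $\rho=|\mathbf E|_\spn$ and $\tau=|\mathcal T_{\mathbf E}|_\op$, and suppose that the eigenvalue bounds in Assumption \ref{fac}(i) hold. For both procedures the kernels of $\Mu$ and $\Mv$ have dimension at most $3R$, and
\[
|\Mu\mathbf\Pi|_\spn^2\vee|\mathbf\Pi\Mv|_\spn^2\le
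\begin{cases}
36\rho^2&\text{for SN},\\
6\tau+24\kappa\sqrt K\rho^2&\text{for PT}.
\end{cases}
\]
\end{theorem}

\begin{assumption}\label{noise}
(i) $|\mathbf E|_\spn^2=O_P(N\vee T)$; (ii) $|\mathcal T_{\mathbf E}|_\op=O_P\big(\sqrt K(N\vee T)\big)$.
\end{assumption}

For fixed $K$, both parts reduce to the usual condition $|E_k|_\op^2=O_P(N\vee T)$. For growing $K$, they allow dependence across units, periods and variables.

\begin{lemma}\label{prim}
Let $\mathrm{vec}(\mathbf E)=\Psi\epsilon$, where $\Psi$ is nonrandom, $|\Psi|_\op\le C$, and the entries of $\epsilon$ are independent and uniformly sub-Gaussian with mean zero and variance one. Then Assumption \ref{noise}(i) holds. Assumption \ref{noise}(ii) holds if, in addition,
\begin{equation}\label{summ}
\max_{k,i,t}\sum_{i',t'}\big|\E[E_{kit'}E_{ki't}]\big|\le C .
\end{equation}
\end{lemma}

Condition \eqref{summ} holds if $|\E[E_{kit}E_{ki't'}]|\le a_{ii'}b_{tt'}$ for symmetric nonnegative arrays $a$ and $b$ with bounded row sums. We can now state the main positive result. Let $a_N=\sqrt{(N\vee T)/(N\wedge T)}$.

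\begin{theorem}[Asymptotic normality at every strength]\label{main}
Let Assumptions \ref{UV}, \ref{fac} and \ref{noise}(i) hold.
\begin{enumerate}[(i)]
\item With the SN first step,
\[
\sqrt{NT}(\widehat\beta-\beta)=\frac{\langle V,U\rangle}{\sigma_V^2\sqrt{NT}}+O_P\Big(a_N\frac rK\Big)+o_P(1).
\]
If $a_Nr/K\to0$, all the conclusions of Theorem \ref{expansion} hold. In particular, $\sqrt{NT}(\widehat\beta-\beta)\xrightarrow{d}\mathcal N(0,\omega^2/\sigma_V^4)$.
\item If Assumption \ref{noise}(ii) also holds, the same is true of the PT first step with $r/\sqrt K$ in place of $r/K$.
\end{enumerate}
\end{theorem}

Any $R$ satisfying \eqref{regime} may be used. Neither the number of factors nor the noise level is estimated.

\subsection{Examples}

\textbf{Example 1.} Let $r$ be fixed and $N\asymp T$. Both estimators are asymptotically normal as soon as $K\to\infty$, however slowly. This covers factors with $\delta_{Yj}^2\asymp\delta_{Dj}^2\asymp N$, which sit at the noise level of each single variable and cause the distortions documented by Armstrong et al.\ (2022).

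\medskip\noindent
\textbf{Example 2.} Let $r$ and $K$ be fixed and $s_j\asymp\sqrt{NT}$ for all $j$. Lemma \ref{transfer} with $J=\emptyset$ gives $g^2=O_P((N\vee T)^2/(NT))$. Both estimators are then asymptotically normal if $N\vee T=o((N\wedge T)^3)$. Many controls are therefore not needed when the factors happen to be strong in the controls.

\section{Necessity of the conditions}\label{sec:low}

In this section $1/\nu\le N/T\le\nu$ for a constant $\nu$. We say that a class of DGPs \emph{admits standard inference} if there are statistics $\widetilde\beta$ and $\widetilde s>0$, and a constant $\bar s$, such that, uniformly over the class,
\[
(\widetilde\beta-\beta)/\widetilde s\xrightarrow{d}\mathcal N(0,1)\qquad\text{and}\qquad\widetilde s\le\bar s/\sqrt{NT}\quad\text{w.p.a.\ 1}.
\]
Efficiency is not required, and the statistics may be any functions of the data and of $r$.

\subsection{The number of controls}

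Let $\mathcal P_0$ be the class of DGPs \eqref{mY}--\eqref{mX} with the following properties. There are at most $r$ factors, and $\Lambda$, $F$ and the coefficients are nonrandom. The eigenvalue bounds hold with $\kappa=2$, and $\ell_j^2\le3/K$ for every $j$. The matrices $U,V,E_1,\dots,E_K$ are independent, and each has i.i.d.\ centered Gaussian entries with variance in $[1/2,2]$.

Let $\mathcal P_1\supset\mathcal P_0$ be defined in the same way, except that $\mathbf E$ is any centered Gaussian array, independent of $(U,V)$, whose covariance matrix has eigenvalues in $[1/2,2]$.

\begin{theorem}[Sharp thresholds]\label{sharp}
Let $\mathcal P$ be $\mathcal P_0$ or $\mathcal P_1$.
\begin{enumerate}[(i)]
\item $\mathcal P$ admits standard inference if and only if $r/K\to0$.
\item An estimator with $\widetilde\beta-\beta=O_P(1/\sqrt{NT})$ uniformly over $\mathcal P$ exists if and only if $r/K=O(1)$.
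\item If $r\le K^{3/2}$ and $r^4\le K^3T$, the minimax rate over $\mathcal P_1$ is $(1+r/K)/\sqrt{NT}$. That is, the error of the SN estimator is uniformly $O_P$ of this rate, and no estimator has an error that is uniformly $o_P$ of it.
\end{enumerate}
\end{theorem}

\subsection{The common loadings}

Let $\mathcal P_F$ be the one-factor class in which each variable has its own loadings:
\[
\Gamma_Y=\lambda_Yf^\top,\quad\Gamma_D=\lambda_Df^\top,\quad\Pi_k=\lambda^{(k)}f^\top,\qquad|\lambda_Y|_2^2+|\lambda_D|_2^2\le\frac3K\sum_{k=1}^K|\lambda^{(k)}|_2^2 .
\]
The inequality is the same pervasiveness condition as before. The errors are as in $\mathcal P_0$, except that the rows of the $E_k$ are i.i.d.\ $\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues in $[1/2,2]$ and absolute row sums at most $2$.

These errors satisfy all the conditions of Lemma \ref{prim}. On the subclass where the loading vectors are proportional, both estimators thus give standard inference whenever $K\to\infty$.

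\begin{theorem}\label{free}
For every sequence $K$, the class $\mathcal P_F$ does not admit standard inference.
\end{theorem}

The reason is that a weak factor with variable-specific loadings can be indistinguishable from serial correlation. None of our classes restricts the cross-sectional means of the loadings, so the theorem does not conflict with results obtained under the rank condition of Pesaran (2006).

Two questions are left open. We do not know whether the range $\sqrt K\lesssim r\ll K$ can be reached in polynomial time for general $K$. We also do not know the sharp threshold when $N$ and $T$ have different orders.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=0pt}
\item Armstrong, T., Weidner, M. and Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.
\item Aubrun, G. (2012). Partial transposition of random states and non-centered semicircular distributions. \emph{Random Matrices: Theory and Applications} 1.
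\item Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica} 77.
\item Belloni, A., Chernozhukov, V. and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. \emph{Review of Economic Studies} 81.
\item Bester, A., Conley, T. and Hansen, C. (2011). Inference with dependent data using cluster covariance estimators. \emph{Journal of Econometrics} 165.
\item Beyhum, J. and Gautier, E. (2020). Factor and factor loading augmented estimators for panel regression. arXiv:2010.01837.
\item Cai, T., Ma, Z. and Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. \emph{Probability Theory and Related Fields} 161.
\item Chen, B., Ma, Y. and Yu, Q. (2026). Semiparametric inference in panel data with interactive and high-dimensional confounding. arXiv:2611.14385.
\item Chen, K. and Freeman, H. (2026). Linear regression with common unobserved heterogeneity. arXiv:2610.25589.
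\item de la Pe\~na, V. and Gin\'e, E. (1999). \emph{Decoupling}. Springer.
\item Greenaway-McGrevy, R., Han, C. and Sul, D. (2012). Asymptotic distribution of factor augmented estimators for panel regression. \emph{Journal of Econometrics} 169.
\item Guo, Z., \'Cevid, D. and B\"uhlmann, P. (2022). Doubly debiased lasso: high-dimensional inference under hidden confounding. \emph{Annals of Statistics} 50.
\item Haagerup, U. and Thorbj{\o}rnsen, S. (1999). Random matrices and $K$-theory for exact $C^*$-algebras. \emph{Documenta Mathematica} 4.
\item Hansen, C. and Liao, Y. (2019). The factor-lasso and $k$-step bootstrap approach for inference in high-dimensional economic applications. \emph{Econometric Theory} 35.
\item Hopkins, S., Shi, J. and Steurer, D. (2015). Tensor principal component analysis via sum-of-squares proofs. \emph{COLT}.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
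\item O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\item Onatski, A., Moreira, M. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Annals of Statistics} 41.
\item Peres, A. (1996). Separability criterion for density matrices. \emph{Physical Review Letters} 77.
\item Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. \emph{Econometrica} 74.
\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability} 22.
\item Pisier, G. (2014). Random matrices and subexponential operator spaces. \emph{Israel Journal of Mathematics} 203.
\item Richard, E. and Montanari, A. (2014). A statistical model for tensor PCA. \emph{NeurIPS}.
\item R\"ucker, M., Vogt, M., Linton, O. and Walsh, C. (2025). Estimation and inference in high-dimensional panel data models with interactive fixed effects. \emph{Quantitative Economics} 16.
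\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Vu, V., Cho, J., Lei, J. and Rohe, K. (2013). Fantope projection and selection. \emph{NeurIPS}.
\item Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. \emph{IEEE Transactions on Information Theory} 64.
\item Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
\end{list}}

\section*{Appendix}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{A.\arabic{lemma}}

\subsection*{Proof of Theorem \ref{expansion}.}

The projector $P=I-Q$ is $\mathcal G$-measurable and has rank at most $3R(N+T)+K=o(NT)$. Assumption \ref{UV}(i) therefore gives $|PU|_2^2+|PV|_2^2=o_P(NT)$. We also have $QX_k=0$ and $|Q\Gamma_Y|_2^2+|Q\Gamma_D|_2^2\le g^2$. Hence $\widehat V=Q(\Gamma_D+V)$ satisfies $|\widehat V-V|_2^2=o_P(NT)$, and
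\[
\widehat\beta-\beta=\langle\widehat V,Q(\Gamma_Y+U)\rangle/|\widehat V|_2^2 .
\]

Let $I_S$ be the projector that sets the cells outside $S$ to zero, and let $H=QI_SQ$. Then
\[
\langle I_S\widehat V,Q(\Gamma_Y+U)\rangle=\langle I_SV,U\rangle+\langle(H-I_S)V,U\rangle+\langle H\Gamma_D,U\rangle+\langle V,H\Gamma_Y\rangle+\langle H\Gamma_D,\Gamma_Y\rangle .
\]
The operator $H-I_S=-PI_S-QI_SP$ has squared Frobenius norm at most $4\,\mathrm{rank}(P)$. Conditioning first on $(\mathcal G,V)$ and then on $\mathcal G$ shows that the second term has second moment $o(NT)$. Given $\mathcal G$, the third and fourth terms have second moments at most $Cg^2=o_P(NT)$. The last term is at most $g^2$ in absolute value. Thus
\begin{equation}\label{score}
\langle I_S\widehat V,Q(\Gamma_Y+U)\rangle=\langle I_SV,U\rangle+O(g^2)+o_P(\sqrt{NT}).
\end{equation}

Taking for $S$ the set of all cells gives the expansion, and also $\widehat\beta-\beta=o_P(1)$. Since $\widehat U=Q(\Gamma_Y+U)-(\widehat\beta-\beta)\widehat V$, we get $|\widehat U-U|_2^2=o_P(NT)$. If $g^2=o_P(\sqrt{NT})$, normality follows from Assumption \ref{UV}(ii). Equation \eqref{cluster} then follows from \eqref{score}, from $\widehat\beta-\beta=O_P(1/\sqrt{NT})$ and from $|I_S\widehat V|_2^2=|I_SV|_2^2+o_P(NT)$.

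\subsection*{Proof of Lemma \ref{exch}.}

Let $x_{zj}=\delta_{zj}^2/(\delta_{zj}^2+s_j^2)$. Exchangeability gives $\E[x_{zj}]\le1/(K+1)$, so $\sum_{z,j}x_{zj}=O_P(r/K)=o_P(1)$. Hence, w.p.a.\ 1, every $x_{zj}$ is at most $1/2$. In that case $\delta_{zj}^2/s_j^2=x_{zj}/(1-x_{zj})\le2x_{zj}$.

\subsection*{Proof of Lemma \ref{transfer}.}

Let $u_j$ be column $j$ of $\Lambda(\Lambda^\top\Lambda)^{-1}$. Then $|u_j|_2^2\le\kappa$ and $u_j^\top\Pi_k=\delta_{kj}f_j^\top$. For every unit vector $v$,
\[
s_j^2(f_j^\top\Mv v)^2=\sum_k(u_j^\top\Pi_k\Mv v)^2\le\kappa\varepsilon^2 .
\]
So $s_j|\Mv f_j|_2\le\sqrt\kappa\varepsilon$ and, by symmetry, $s_j|\Mu\lambda_j|_2\le\sqrt\kappa\varepsilon$.

Now $g$ is the Frobenius norm of $(\Mu\Gamma_Y\Mv,\Mu\Gamma_D\Mv)$, which is a sum over the factors. Because $|\Lambda|_\op^2\le\kappa$, the sum over $J$ has squared norm at most
\[
\kappa\sum_{j\in J}\ell_j^2s_j^2|\Mv f_j|_2^2\le\kappa^2\varepsilon^2\sum_{j\in J}\ell_j^2 .
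\]
A term with $j\notin J$ has norm $\ell_js_j|\Mu\lambda_j|_2|\Mv f_j|_2\le\kappa\varepsilon^2\ell_j/s_j$. The triangle inequality concludes.

\subsection*{Proof of Theorem \ref{proj}.}

Transposing the controls changes neither $\rho$ nor $\tau$, so we treat $\Mv$ only. For $W\in\mathcal W$, the trace constraint implies that the kernel of $[W]$ has dimension at most $2R$. This gives the claim on the kernels, for every realization of the data. Note also that $[W]=WB$ for some $B$ with $|B|_\op\le2$.

\medskip\noindent
\textbf{Proof for SN.} The projector $W_0$ onto the orthogonal complement of $f_1,\dots,f_r$ belongs to $\mathcal W$, and $|\mathbf XW_0|_\spn=|\mathbf EW_0|_\spn\le\rho$. It follows in turn that $|\mathbf X\widehat W|_\spn\le2\rho$, $|\mathbf\Pi\widehat W|_\spn\le3\rho$ and $|\mathbf\Pi[\widehat W]|_\spn\le6\rho$.

\medskip\noindent
\textbf{Proof for PT.} We first bound the signal left by $M_0$. Let $\underline X$, $\underline\Pi$ and $\underline E$ be the $NK\times T$ matrices obtained by stacking the $K$ members of each family. Since $\underline\Pi$ has rank at most $R$, Weyl's inequality gives $|\underline XM_0|_\op\le|\underline E|_\op\le\sqrt K\rho$. Therefore $|\underline\Pi M_0|_\op\le2\sqrt K\rho$.

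Let $\Phi$ be the matrix with columns $\phi_j=s_jM_0f_j$. For a unit vector $v$,
\[
4K\rho^2\ge\sum_k\Big|\sum_j\delta_{kj}(f_j^\top M_0v)\lambda_j\Big|_2^2\ge\frac1\kappa\sum_js_j^2(f_j^\top M_0v)^2=\frac{|\Phi^\top v|_2^2}{\kappa}.
\]
Hence $|\Phi|_\op\le2\sqrt{\kappa K}\rho$.

Next we bound $e=|\mathcal T_{\mathbf XM_0}-\mathcal T_{\mathbf\Pi M_0}|_\op$. The difference is the sum of three operators. The first is $A\mapsto\mathcal T_{\mathbf E}(AM_0)M_0$, of norm at most $\tau$. The second is
\[
A\mapsto\sum_k\Pi_kM_0A^\top E_kM_0=\sum_{j:\,s_j>0}\lambda_j(A\phi_j)^\top\Big(\sum_k\frac{\delta_{kj}}{s_j}E_k\Big)M_0 .
\]
The right-hand side is $\Lambda$ times a matrix whose row $j$ has norm at most $\rho|A\phi_j|_2$. Its norm is thus at most $\sqrt\kappa\rho|A\Phi|_2\le2\kappa\sqrt K\rho^2|A|_2$. The third operator is the adjoint of the second. Hence $e\le\tau+4\kappa\sqrt K\rho^2$.

Let $W_0\in\mathcal W$ be the projector onto the orthogonal complement of $M_0f_1,\dots,M_0f_r$. Then $\mathcal T_{\mathbf\Pi M_0}(A)W_0=0$ for all $A$, so the criterion at $W_0$ is at most $e$. Arguing as for SN,
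\[
|\mathcal T_{\mathbf\Pi M_0}(A)[\widehat W]|_2\le6e|A|_2\qquad\text{for all }A.
\]
Take unit vectors $u$ and $v$ with $v$ in the range of $\Mv$, so that $M_0v=[\widehat W]v=v$. Then
\[
\sum_k(u^\top\Pi_kv)^2=u^\top\mathcal T_{\mathbf\Pi M_0}(uv^\top)[\widehat W]v\le6e .
\]

\subsection*{Proof of Lemma \ref{prim}.}

\textbf{Proof of Assumption \ref{noise}(i).} For unit vectors $u,v,w$, the variable $\sum_kw_ku^\top E_kv$ has a bounded sub-Gaussian norm. Its supremum is at most four times its maximum over a product of $1/4$-nets, which has at most $9^{N+T+K}$ points. A union bound gives $|\mathbf E|_\spn^2=O_P(N+T+K)$, and \eqref{regime} concludes.

\medskip\noindent
\textbf{Proof of Assumption \ref{noise}(ii).} The matrix of $\mathcal T_{\mathbf E}$ is symmetric, with entry $\sum_kE_{kit'}E_{ki't}$ in position $((i,t),(i',t'))$. By \eqref{summ}, $|\E\mathcal T_{\mathbf E}|_\op\le CK$, which is $O(\sqrt K(N\vee T))$. It remains to bound the fluctuation.

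Let $\mathcal T(\mathbf B,\mathbf B')$ be the operator $A\mapsto\sum_kB_kA^\top B_k'$. View the columns $\Psi_a$ of $\Psi$ as families of matrices and put $\mathcal T_{ab}=\mathcal T(\Psi_a,\Psi_b)$. Then
\[
\mathcal T_{\mathbf E}-\E\mathcal T_{\mathbf E}=\sum_{a\ne b}\epsilon_a\epsilon_b\mathcal T_{ab}+\sum_a(\epsilon_a^2-1)\mathcal T_{aa}.
\]
We use two facts, valid for any norm.
\begin{itemize}
\item The expected norm of the first sum is at most a constant times that of $\sum_{a\ne b}\epsilon_a\epsilon_b'\mathcal T_{ab}$, where $\epsilon'$ is an independent copy of $\epsilon$ (de la Pe\~na and Gin\'e, 1999, Theorem 3.1.1).
\item Let $x_a$ be independent centered variables and $y_a$ independent symmetric variables with $\P(|x_a|>t)\le C\P(C|y_a|>t)$ for all $t>0$. Then $\E\|\sum_ax_av_a\|\le C'\E\|\sum_ay_av_a\|$ for all vectors $v_a$ (symmetrization and Ledoux and Talagrand, 1991, Lemma 4.6).
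\end{itemize}
Let $\xi,\xi'$ be independent standard Gaussian vectors. Compare $\epsilon_a$ with $\xi_a$, $\epsilon_b'$ with $\xi_b'$, and the sub-exponential variable $\epsilon_a^2-1$ with $\xi_a\xi_a'$. This yields
\[
\E|\mathcal T_{\mathbf E}-\E\mathcal T_{\mathbf E}|_\op\le C\E\Big|\sum_{a\ne b}\xi_a\xi_b'\mathcal T_{ab}\Big|_\op+C\E\Big|\sum_a\xi_a\xi_a'\mathcal T_{aa}\Big|_\op\le3C\E|\mathcal T(\Psi\xi,\Psi\xi')|_\op .
\]
For the last inequality, multiply each pair $(\xi_a,\xi_a')$ by an independent random sign and average over the signs. This shows that the diagonal sum has a smaller expected norm than the full sum.

Adding independent Gaussian vectors raises the covariance matrices of $\Psi\xi$ and $\Psi\xi'$ to $|\Psi|_\op^2I$. By Jensen's inequality, it is then enough to bound $\E|S|_\op$, where $S=\sum_kG_k'^\top\otimes G_k$ and the $G_k,G_k'$ are independent standard Gaussian $N\times T$ matrices. We follow the moment method of Haagerup and Thorbj{\o}rnsen (1999) and Pisier (2014). With $m_p=\E\,\tr[(G_1G_1^\top)^p]$,
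\[
\E\,\tr[(SS^\top)^p]=\sum_{k_1,\dots,k_{2p}}\E\,\tr(G_{k_1}'^\top G_{k_2}'\cdots G_{k_{2p}}')\;\E\,\tr(G_{k_1}G_{k_2}^\top\cdots G_{k_{2p}}^\top)\le K^pm_p^2 .
\]
Indeed, each first factor is at most $m_p$ by H\"older's inequality. The second factors are nonnegative, and they sum to $K^pm_p$ because $\sum_kG_k$ has the law of $\sqrt KG_1$. For $p=N+T$ we have $m_p\le T\,\E|G_1|_\op^{2p}\le(C(N+T))^p$. Hence $\E|S|_\op\le C\sqrt K(N+T)$.

\subsection*{Proof of Theorem \ref{main}.}

Combine Theorem \ref{proj} with Lemma \ref{transfer} for $J=\{1,\dots,r\}$. This gives $g^2=O_P((N\vee T)r/K)$ for SN and $g^2=O_P((N\vee T)r/\sqrt K)$ for PT. Both are $o_P(NT)$ by \eqref{regime}, so Theorem \ref{expansion} applies. Finally, $(N\vee T)/\sqrt{NT}=a_N$.

\subsection*{A result on Gaussian mixtures}

Let $1/\nu\le N/T\le\nu$. Let $m\ge2$ and $q\ge1$ be integers depending on $N$, where $m$ is either constant or tends to infinity. Put $d=1\vee(q/m)$, and assume that $q=o(T)$ and $qd^3\le T$. In this subsection, constants depend only on $\nu$ and, when $m$ is constant, on $m$.

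For $j\le q$, draw $\eta_j\in\{\pm1\}^{m-2}$ and $f_j\in\{\pm T^{-1/2}\}^T$ uniformly and independently. Set
\[
w_j=m^{-1/2}(1,1,\eta_j^\top)^\top,\qquad\bar w_j=m^{-1/2}(0,0,\eta_j^\top)^\top .
\]
We use two designs.
\begin{itemize}
\item Design A: $B_j=w_jw_j^\top$ and $b=d$.
\item Design B: $B_j=w_jw_j^\top-\bar w_j\bar w_j^\top$ and $b=1$. Here we also assume $q\le m^{3/2}$.
\end{itemize}
Let $S_j=B_j\otimes f_jf_j^\top$ and $\Delta=\sum_{j\le q}(S_j-\E S_j)$.

Let $\mathcal A$ be the event that $F^\top F$ has eigenvalues in $[1/2,2]$ and $|\sum_jw_jw_j^\top|_\op\le C_0d$. For a suitable constant $C_0$, $\P(\mathcal A)\to1$. This follows from the usual bounds on the singular values of sign matrices (Vershynin, 2018, Theorems 4.4.5 and 4.6.1). When $m$ is constant, the second inequality always holds with $C_0=m$.

Let $\P_0=\mathcal N(0,I_{mT})^{\otimes N}$. Let $\mathbb Q_\theta$ be the mixture of $\mathcal N(0,I_{mT}+\theta\Delta)^{\otimes N}$ over the draws, conditionally on $\mathcal A$.

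\begin{lemma}\label{mix}
There are constants $c,C>0$ such that, if $\theta>0$ and $\theta^2b\le c$, then $\mathbb Q_\theta$ is well defined and its total variation distance to $\P_0$ is at most $C\theta^2b+o(1)$.
\end{lemma}

\noindent
\textbf{Proof.} Write $t=\theta^2$ and take $c\le1/100$. Primes denote an independent copy of the draws, and $\E'$ integrates over that copy only.

\medskip\noindent
\emph{Step 1: the product of two likelihood ratios.} Define
\[
\Omega_j=(w_jw_j^\top+\bar w_j\bar w_j^\top)\otimes f_jf_j^\top+\frac2{mT}I_{mT},\qquad\Omega=\sum_j\Omega_j .
\]
We have $\E[w_jw_j^\top+\bar w_j\bar w_j^\top]\preceq(2/m)I_m$ and $\E[f_jf_j^\top]=I_T/T$. Therefore
\begin{equation}\label{dom}
-\Omega\preceq\Delta\preceq\Omega,\qquad\tr\,\Omega\le4q,\qquad\E\Omega\preceq\frac{4d}TI,\qquad|\Omega|_\op\le5\ \text{ on }\mathcal A .
\end{equation}
The last bound uses $w_jw_j^\top+\bar w_j\bar w_j^\top\preceq2I_m$. In particular, $|\theta\Delta|_\op\le1/2$ on $\mathcal A$.

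Let $L_\Delta$ be the density of $\mathcal N(0,I+\theta\Delta)^{\otimes N}$ with respect to $\P_0$. On $\mathcal A\cap\mathcal A'$, a Gaussian integral gives
\[
\E_0[L_\Delta L_{\Delta'}]=\det(I-t\Delta\Delta')^{-N/2}=\exp\Big(\frac N2\sum_{p\ge1}\frac{t^p}p\tr[(\Delta\Delta')^p]\Big).
\]
By \eqref{dom}, $\Delta=\Omega^{1/2}O\Omega^{1/2}$ with $|O|_\op\le1$, and likewise for $\Delta'$. Put $Z=|\Omega^{1/2}\Omega'\Omega^{1/2}|_2$. For $p\ge2$, H\"older's inequality for Schatten norms gives
\[
|\tr[(\Delta\Delta')^p]|\le\tr[(\Omega^{1/2}\Omega'\Omega^{1/2})^p]\le25^{p-2}Z^2 .
\]
Since $25t\le1/4$, we obtain
\begin{equation}\label{kernel}
\E_0[L_\Delta L_{\Delta'}]\le\exp\Big(\frac{Nt}2\langle\Delta,\Delta'\rangle+\frac{Nt^2}2Z^2\Big).
\end{equation}

\noindent
\emph{Step 2: the first term in \eqref{kernel}.} In both designs $\mu=\langle B_j,\E B_j\rangle$ is nonrandom. It equals $(m+2)/m^2$ in design A and $4/m^2$ in design B. With $c_{jl}=\langle B_j,B_l'\rangle$, it follows that
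\[
T\langle\Delta,\Delta'\rangle=\sum_{l\le q}\zeta_l,\qquad\zeta_l=\sum_{j\le q}\big(Tc_{jl}(f_j^\top f_l')^2-\mu\big).
\]
Each summand of $\zeta_l$ is centered conditionally on either copy. Given the second copy, the summands are independent, so $\E\zeta_1^2\le3q\E c_{11}^2$.

In design A, $c_{jl}=(w_j^\top w_l')^2$. Hence $\E c_{11}^2\le C/m^2$, and $\sum_j|c_{jl}|\le C_0d$ on $\mathcal A$. In design B, $c_{jl}=4(w_j^\top w_l'-1/m)/m$. Hence $\E c_{11}^2\le16/m^3$ and, on $\mathcal A$,
\[
\sum_j|c_{jl}|\le4\sqrt{C_0qd}/m+4q/m^2\le C .
\]
Let $v=q\E'\zeta_1^2$, which is a function of the first copy. In both designs, $\E v\le Cb^2$, and $\sum_j|c_{jl}|\le Cb$ on $\mathcal A$.

Fix the first copy in $\mathcal A$. The $\zeta_l$ are then i.i.d.\ and centered. Since $\|T(f_j^\top f_l')^2\|_{\psi_1}\le C$, the triangle inequality applied conditionally on $\eta_l'$ gives $\|\zeta_l\|_{\psi_1}\le Cb$. So, with $u=Nt/T$ and $c$ small enough, $\E'e^{2u|\zeta_l|}\le2$.

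Moreover, $\zeta_l$ is a polynomial of degree at most four in independent signs. Bonami's lemma (O'Donnell, 2014, Chapter 9) gives $\E'\zeta_l^4\le9^4(\E'\zeta_l^2)^2$. From $e^x\le1+x+x^2e^{|x|}$ and the Cauchy--Schwarz inequality, we get $\E'e^{u\zeta_l}\le1+Ct^2\E'\zeta_l^2$. Hence, on $\mathcal A$,
\begin{equation}\label{lin}
\E'\exp(Nt\langle\Delta,\Delta'\rangle)\le\exp(Ct^2v).
\end{equation}

\noindent
\emph{Step 3: the second term in \eqref{kernel}.} Keep the first copy fixed in $\mathcal A$. Then $Z=|\sum_lH_l|_2$, where the matrices $H_l=\Omega^{1/2}\Omega_l'\Omega^{1/2}$ are i.i.d.\ and positive semidefinite. We have
\[
T\,\tr H_l\le Tf_l'^\top\Big(\sum_je_jf_jf_j^\top\Big)f_l'+12d,\qquad e_j=\langle w_jw_j^\top+\bar w_j\bar w_j^\top,\ w_l'w_l'^\top+\bar w_l'\bar w_l'^\top\rangle .
\]
Here $0\le e_j\le4$ and $\sum_je_j\le4C_0d$. The matrix in parentheses thus has norm at most $8$ and trace at most $4C_0d$.

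For a vector $x$ of independent signs and $0\preceq M\preceq I/4$,
\[
\E e^{x^\top Mx}\le\det(I-2M)^{-1/2}\le e^{2\tr M}.
\]
To see this, write $e^{x^\top Mx}$ as the mean of $\exp(\sqrt2\,\xi^\top M^{1/2}x)$ over a standard Gaussian $\xi$, and integrate over $x$ first. We conclude that
\begin{equation}\label{mgf}
\E'\exp(T\,\tr H_l/32)\le e^{Cd}.
\end{equation}
Since $|H_l|_2\le\tr H_l$, Jensen's inequality gives $\||H_l|_2\|_{\psi_1}\le Cd/T$. By \eqref{dom}, we also have $|\E'\sum_lH_l|_2\le(4d/T)|\Omega|_2\le Cd\sqrt q/T$.

We now use Bernstein's inequality in Hilbert space (Pinelis, 1994, Theorem 3.3). If $q$ independent centered vectors have norms whose $\psi_1$-norm is at most $a$, then their sum has norm at most $Ca(\sqrt{qx}+x)$ with probability at least $1-2e^{-x}$. For $1\le x\le qd$ we obtain, with that probability,
\[
TZ^2\le Cd^2(qx+x^2)/T\le2C(qd^3/T)x\le2Cx .
\]
For $x>qd$, use instead that $Z^2\le25\sum_l\tr H_l$ on $\mathcal A'$. By \eqref{mgf} and Markov's inequality, $T\sum_l\tr H_l\le C(qd+x)\le2Cx$ with probability at least $1-e^{-x}$.

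The two ranges together show that $\|TZ^2\mathbf 1_{\mathcal A'}\|_{\psi_1}\le C$. For $c$ small enough, it follows that, on $\mathcal A$,
\begin{equation}\label{quad}
\E'\exp(Nt^2Z^2\mathbf 1_{\mathcal A'})\le1+Ct^2 .
\end{equation}

\noindent
\emph{Step 4: conclusion.} Let $\mathcal B=\mathcal A\cap\{t^2v\le1\}$. Markov's inequality gives $\P(\mathcal B^c)\le Ct^2b^2+o(1)$. Let $\bar L$ be the mean of $L_\Delta\mathbf 1_{\mathcal B}$ over the draws. On $\mathcal B$, the right-hand side of \eqref{lin} is at most $1+Ct^2v$. By \eqref{kernel}, \eqref{lin}, \eqref{quad} and the Cauchy--Schwarz inequality,
\[
\E_0\bar L^2\le(1+Ct^2)(1+Ct^2\E v)\le1+Ct^2b^2 .
\]
Since $\E_0\bar L=\P(\mathcal B)$, we get $\E_0(\bar L-1)^2\le Ct^2b^2+o(1)$. Finally, $\mathbb Q_\theta-\bar L\P_0$ is a nonnegative measure of mass $\P(\mathcal B^c)$. The total variation distance is therefore at most $\E_0|\bar L-1|+\P(\mathcal B^c)\le Ctb+o(1)$. \hfill$\Box$

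\subsection*{Proof of Theorem \ref{sharp}.}

\textbf{Sufficiency.} Take a sequence in $\mathcal P_1$. Along any subsequence on which the variances of $U_{it}$ and $V_{it}$ converge, Assumptions \ref{UV} and \ref{fac} hold with $\omega^2=\sigma_U^2\sigma_V^2$. Assumption \ref{noise}(i) holds by Lemma \ref{prim}. All the positive claims follow from Theorem \ref{main}(i), with $R=r$ and $\widetilde s=\widehat s$.

\medskip\noindent
\textbf{The mixtures as panel models.} Let $m=K+2$ and $q\le r$. Identify the $i$th observation in $\R^m\otimes\R^T$ with the $i$th rows of $(Y,D,X_1,\dots,X_K)$. Then $\P_0$ is the member of $\mathcal P_0$ with no factors, unit variances and $\beta=\gamma_k=\pi_k=0$.

Given the draws, the $i$th observation under $\mathbb Q_\theta$ can be generated as
\[
\sqrt\theta\sum_{j\le q}h_{ij}\,w_j\otimes f_j+\text{noise},
\]
where the $h_{ij}$ are i.i.d.\ standard normal. The noise is centered Gaussian, independent of $h$ and across $i$, with covariance matrix $I+\theta\Delta-\theta\sum_jw_jw_j^\top\otimes f_jf_j^\top$.

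Put $\alpha=\theta q/(mT)$, which tends to zero. This covariance matrix is block diagonal. Its $(Y,D)$ block is
\[
\begin{pmatrix}1-\alpha&-\alpha\\-\alpha&1-\alpha\end{pmatrix}\otimes I_T .
\]
Its block for the controls is $(1-\alpha)I_{KT}$ in design A. In design B it is $I_{KT}-(\theta/m)\sum_j\eta_j\eta_j^\top\otimes f_jf_j^\top$, whose eigenvalues lie in $[1-2\theta,1]$.

Now condition also on the vectors $h_j=(h_{ij})_{i\le N}$. The data follow \eqref{mY}--\eqref{mX} with $\gamma=\pi=0$ and
\begin{gather*}
\beta=\beta_\theta=-\frac\alpha{1-\alpha},\qquad\lambda_j=\frac{h_j}{|h_j|_2},\\
\delta_{Dj}=\sqrt{\theta/m}\,|h_j|_2,\qquad\delta_{Yj}=(1-\beta_\theta)\delta_{Dj},\qquad\delta_{kj}=\eta_{jk}\delta_{Dj}.
\end{gather*}
The errors $U$, $V$ and $\mathbf E$ are independent, and the variances of $U_{it}$ and $V_{it}$ tend to one. For large $N$, $\ell_j^2=(1+(1-\beta_\theta)^2)/K\le3/K$. Since $q=o(N)$, the eigenvalues of $\Lambda^\top\Lambda$ lie in $[1/2,2]$ w.p.a.\ 1.

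Thus, up to a mass $o(1)$, $\mathbb Q_\theta$ is a mixture of members of $\mathcal P_0$ in design A, and of $\mathcal P_1$ in design B. All of them have the same coefficient $\beta_\theta<0$, and
\begin{equation}\label{sep}
\sqrt{NT}\,|\beta_\theta|\ge\frac{\theta q}{m\sqrt\nu}.
\end{equation}
In each argument below we pass to a subsequence along which $K$ is constant or tends to infinity, so that Lemma \ref{mix} applies.

\medskip\noindent
\textbf{Necessity in (i).} Suppose that $r/K$ is bounded away from zero along a subsequence. Use design A with $q=r\wedge m$ and a small fixed $\theta$. Then $b=d=1$, and \eqref{sep} gives $\sqrt{NT}|\beta_\theta|\ge c_1\theta$ for some $c_1>0$ not depending on $\theta$.

Suppose that $(\widetilde\beta,\widetilde s)$ gives standard inference. By uniformity, $\mathbb Q_\theta(\widetilde\beta>\beta_\theta)\to1/2$. On the other hand, if $\xi$ is standard normal,
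\[
\P_0(\widetilde\beta>\beta_\theta)\ge\P_0(\widetilde\beta/\widetilde s>-c_1\theta/\bar s)-o(1)\to\frac12+\P(0<\xi<c_1\theta/\bar s).
\]
Lemma \ref{mix} then implies $\P(0<\xi<c_1\theta/\bar s)\le C\theta^2$. The left-hand side is of order $\theta$, so this fails for small $\theta$.

\medskip\noindent
\textbf{Necessity in (ii).} Suppose that $r/K\to\infty$ along a subsequence, so that $m=o(T)$. Fix an integer $d$ and use design A with $q=dm$. For large $N$, $q\le r$ and $qd^3\le T$. Take $\theta=c_2/\sqrt d$, where $c_2$ does not depend on $d$ and is small enough for the distance in Lemma \ref{mix} to be at most $1/2+o(1)$.

Every estimator then has an error of at least $|\beta_\theta|/2$ with probability at least $1/4-o(1)$ under $\P_0$ or under $\mathbb Q_\theta$, and hence under some member of $\mathcal P_0$. By \eqref{sep}, $\sqrt{NT}|\beta_\theta|\ge c_2\sqrt{d/\nu}$. Since $d$ is arbitrary, no estimator is uniformly $\sqrt{NT}$-consistent.

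\medskip\noindent
\textbf{Lower bound in (iii).} Use design B with $q=r$. The two restrictions on $r$ give $q\le m^{3/2}$ and, for large $N$, $qd^3\le T$. Take for $\theta$ a small constant. The previous argument and \eqref{sep} show that an error of order $(r/K)/\sqrt{NT}$ cannot be avoided. An error of order $1/\sqrt{NT}$ cannot be avoided either. Indeed, with no factors and unit variances, the Kullback--Leibler divergence between $\beta=0$ and $\beta=1/\sqrt{NT}$ is $1/2$.

\subsection*{Proof of Theorem \ref{free}.}

Generate $(Y,D)$ as in the previous proof, from design A with $m=2$ and $q=1$. Then $f=f_1$, $\lambda_D=\sqrt{\theta/2}\,h_1$ and $\lambda_Y=(1-\beta_\theta)\lambda_D$.

Draw $\lambda^{(1)},\dots,\lambda^{(K)}$ i.i.d.\ from $\mathcal N(0,(\theta/2)I_N)$, independently of everything else. Given $f$, let the rows of the $E_k$ be i.i.d.\ $\mathcal N(0,\Sigma)$ with $\Sigma=I_T-(\theta/2)ff^\top$, again independently of the other variables. The entries of $f$ are $\pm T^{-1/2}$, so the absolute row sums of $\Sigma$ are at most $1+\theta/2$. By the law of large numbers, the inequality defining $\mathcal P_F$ holds w.p.a.\ 1. Up to a mass $o(1)$, we have therefore built a mixture of members of $\mathcal P_F$ with coefficient $\beta_\theta$.

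Conditionally on $(Y,D,f)$, the rows of the matrices $X_k=\lambda^{(k)}f^\top+E_k$ are i.i.d.\ $\mathcal N(0,I_T)$. So the controls are standard Gaussian white noise, independent of $(Y,D)$. The same is true under the member of $\mathcal P_F$ with zero loadings, unit variances and $\beta=\gamma_k=\pi_k=0$.

The total variation distance between that member and the mixture thus equals the distance between the two laws of $(Y,D)$, whatever $K$ is. By Lemma \ref{mix} it is at most $C\theta^2+o(1)$, while $\sqrt{NT}|\beta_\theta|\ge\theta/(2\sqrt\nu)$. The argument for necessity in Theorem \ref{sharp}(i) now shows that standard inference is impossible.

\end{document}
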